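# A SHORT PROOF OF WRIGHT'S LIMIT THEOREM FOR MONOTONE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Wright found the limiting distribution of Brunk's monotone regression estimator at a point where the regression function grows like a power $\alpha>0$. We prove his theorem under its original hypotheses: independent observations, bounded weighted variances, asymptotically normal block sums, continuity of the weights and variances at the point, and a design which is close to a distribution with positive continuous density near the point. The estimator lies below a given level exactly when the minimum of one random walk lies below the minimum of an independent walk. The limit of each minimum is obtained with the inequalities of Chebyshev and Kolmogorov. No preliminary rate of convergence, localized estimator, functional limit theorem or argmax theorem is needed.

*AMS subject classifications.* Primary 62E20; secondary 62G05.

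*Key words and phrases.* Isotone regression, greatest convex minorant, minimum of a random walk, first passage.

**1. Introduction.** Brunk (1970) found the limiting distribution of his max-min estimator (Brunk (1958)) at a point where the regression function has positive slope. Wright (1981) extended this to growth of any order $\alpha>0$, allowing weights, unequal variances and tied observation points. Both follow Prakasa Rao (1969). They replace the estimator by a localized one, prove weak convergence of a process on a bounded interval, pass to the slope of its convex minorant, and then remove the localization from the limit. Leurgans (1982), Anevski and Hössjer (2006) and Mallick, Sarkar and Kuchibhotla (2023) have generalized this approach. A second approach, due to Groeneboom (1985), switches from the slope to the location of a minimum. It is usually completed by a functional limit theorem, tightness of that location, uniqueness of its limit, and an argmax theorem such as that of Kim and Pollard (1990). Durot and Lopuhaä (2018) survey the subject.

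The closest work to ours is that of Han and Kato (2022) and Ren (2026), who treat identically distributed errors and express the switch as a comparison of two independent extrema. Han and Kato combine it with localization and an anti-concentration inequality to obtain Berry-Esseen bounds. Ren, whose Lemma C.3 isolates the comparison, uses it to simplify the proof in the case of positive slope. He first establishes the rate of convergence, then passes to a localized estimator, and finally uses the continuity of the distributions of the limiting extrema.

This note shows that those additional steps can be omitted, in the full generality of Wright's theorem. We apply the comparison to the estimator itself, at one fixed level. What remains is the limiting distribution of the minimum of a single random walk, and the first passage argument of Erdős and Kac (1946) obtains this from finite-dimensional convergence. Neither device is new. The contribution is the proof that results from combining them.

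**2. Limiting distribution of the estimator.** Let $I$ be an interval, and for $x\in I$ let $D(x)$ be a distribution with mean $\theta(x)$ and variance $\sigma^2(x)$. At stage $r$ we have points $x_{r1}\le\cdots\le x_{rr}$ in $I$, with empirical distribution function $F_r$, and independent observations $Y_{rl}$ with distributions $D(x_{rl})$. The weight function satisfies $w\ge w_0>0$ on $I$, and $\phi=w^2\sigma^2$. Brunk's estimator is

$$\hat\theta_r(x)=\max_{u\le x}\ \min_{v\ge x}\ \frac{\sum_{u\le x_{rl}\le v}w(x_{rl})Y_{rl}}{\sum_{u\le x_{rl}\le v}w(x_{rl})},\tag{1}$$

where $u$ and $v$ range over the observation points. The growth condition at $x_0\in I$ is that, for positive constants $A$ and $\alpha$,

$$|\theta(x)-\theta(x_0)|=A|x-x_0|^\alpha(1+o(1))\qquad\text{as }x\to x_0.\tag{2}$$

We take $\sigma(x_0)>0$, since otherwise (3) below is undefined.

Let $W$ be a standard two-sided Wiener process, let $Z(t)=W(t)+|t|^{\alpha+1}$, and let $G$ be the greatest convex minorant of $Z$ on the real line. Besides continuity, we use two standard almost sure properties of the paths: $W(t)/t\to0$ as $|t|\to\infty$, and $\liminf_{t\downarrow0}W(t)/t=-\infty$ (cf. Mörters and Peres (2010, Chapter 1)).

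THEOREM 1 (Wright). *Let $\theta$ be nondecreasing and satisfy* (2), *and assume the following.*

(i) *The functions $w$ and $\phi$ are continuous at $x_0$, and $\phi$ is bounded on $I$.*

(ii) *Whenever $1\le j(r)<k(r)\le r$ and $k(r)-j(r)\to\infty$,*
$$\sum_{l=j(r)}^{k(r)}w(x_{rl})(Y_{rl}-\theta(x_{rl}))\Big/\Big(\sum_{l=j(r)}^{k(r)}\phi(x_{rl})\Big)^{1/2}\xrightarrow{\mathscr D}\mathscr N(0,1).$$

(iii) *$\sup_x|F_r(x)-F(x)|=o(r^{-1/(2\alpha+1)})$, where $F$ is a distribution function which is continuously differentiable near $x_0$ and has $F'(x_0)>0$.*

*Then $G'(0)$ exists almost surely, and*

$$\Delta_r=\left\{\frac{(\alpha+1)(F'(x_0)r)^\alpha}{\sigma^{2\alpha}(x_0)A}\right\}^{1/(2\alpha+1)}(\hat\theta_r(x_0)-\theta(x_0))\xrightarrow{\mathscr D}G'(0).\tag{3}$$

PROOF. We suppress the subscript $r$ where possible and always take $r$ large. Rescaling the weights, we may suppose that $w(x_0)=1$, so that $w_0\le1$. Let $1/\varepsilon$ be the norming constant in (3), and set

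$$n=\sigma^2(x_0)/\varepsilon^2,\qquad h=n/(rF'(x_0)).$$

Then $n\to\infty$, $h$ is a constant multiple of $r^{-1/(2\alpha+1)}$, and $Ah^\alpha=(\alpha+1)\varepsilon$.

Fix a real number $a$, let $p=\operatorname{card}\{l:x_l<x_0\}$, and put

$$\xi_l=w(x_l)(Y_l-\theta(x_0)-a\varepsilon)/(n\varepsilon).$$

Summing outward from $x_0$ gives two independent walks,

$$S_k^+=\xi_{p+1}+\cdots+\xi_{p+k},\qquad S_k^-=-(\xi_p+\cdots+\xi_{p-k+1}),$$

with $S_0^\pm=0$. Let $M_r^+$ be the minimum of $S_k^+$ over the values $k=\operatorname{card}\{l:x_0\le x_l\le v\}$, where $v\ge x_0$ is an observation point. Let $M_r^-$ be the minimum of $S_j^-$ over the values $j=\operatorname{card}\{l:u\le x_l<x_0\}$, where $u\le x_0$ is an observation point. The average in (1) is at most $\theta(x_0)+a\varepsilon$ exactly when $S_k^+\le S_j^-$ for the corresponding $k$ and $j$. So $\Delta_r\le a$ means that for each such $j$ there is such a $k$ with $S_k^+\le S_j^-$. That is,

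$$\{\Delta_r\le a\}=\{M_r^+\le M_r^-\}.\tag{4}$$

The analogues of these minima for $Z$ are the independent variables

$$M^+=\min_{t\ge0}\,(Z(t)-at),\qquad M^-=\min_{t\le0}\,(Z(t)-at).$$

They are attained because $Z(t)/|t|\to\infty$ as $|t|\to\infty$.

LEMMA. *Under the hypotheses of Theorem 1, $M_r^+\xrightarrow{\mathscr D}M^+$ and $M_r^-\xrightarrow{\mathscr D}M^-$.*

PROOF. We treat $M_r^+$ and drop the superscript. The argument for $M_r^-$ is the same, with the observations to the left of $x_0$, with $-a$ in place of $a$, and with $Z(-t)$ in place of $Z(t)$.

By (iii), for each $t>0$ the number $N(t)$ of observations in $[x_0,x_0+th]$ satisfies

$$N(t)=r\{F(x_0+th)-F(x_0)+o(h)\}=n(t+o(1)).\tag{5}$$

Since $N$ is monotone, it follows that $x_{p+k}=x_0+h(k/n+o(1))$ uniformly in $1\le k\le Tn$, for each fixed $T$. By (2) and (i), uniformly in the same range,

$$nE\xi_{p+k}=(\alpha+1)(k/n)^\alpha-a+o(1),\qquad n\operatorname{Var}\xi_{p+k}=1+o(1).\tag{6}$$

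Also $\operatorname{Var}\xi_l\le C/n$ for every $l$, where $C=\sup\phi/\sigma^2(x_0)$. Summing (6), we see that $ES_k\to t^{\alpha+1}-at$ and $\operatorname{Var}S_k\to t$ when $k/n\to t$. Applying (ii) to the independent increments of the walk now gives

$$(S_{k_1},\dots,S_{k_q})\xrightarrow{\mathscr D}(Z(t_1)-at_1,\dots,Z(t_q)-at_q)\tag{7}$$

whenever $k_i/n\to t_i$ and $0<t_1<\cdots<t_q$.

Each $N(t_i)$ is one of the indices in the definition of $M_r$, so $M_r\le\min_iS_{N(t_i)}$. By (5) and (7),

$$\liminf P\{M_r<y\}\ge P\{\min_i\,(Z(t_i)-at_i)<y\}.$$

As the $t_i$ exhaust the positive rationals, the right side increases to $P\{M<y\}$. It therefore remains to prove that

$$\limsup P\{M_r\le y\}\le P\{M\le y\}.\tag{8}$$

Since $M\le0$, we may suppose that $y<0$. Let $\tau$ be the first $k$ with $S_k\le y$, and let $\tau=\infty$ if there is none. Then $P\{M_r\le y\}\le P\{\tau<\infty\}$. Fix a positive integer $T$ with $T^\alpha>a+1$. We consider separately passages after and before $Tn$.

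A late passage is unlikely because of the drift. For $m=\lfloor Tn\rfloor$ we have

$$ES_m\to T^{\alpha+1}-aT>T,\qquad \frac{\theta(x_{p+m})-\theta(x_0)}{\varepsilon}-a\to(\alpha+1)T^\alpha-a>1.$$

Since $\theta$ is nondecreasing, every step after the $m$th has mean at least $w_0/n$. Thus $ES_k\ge w_0k/n$ for all $k\ge m$. Splitting into the ranges $2^iTn<k\le2^{i+1}Tn$ and using Kolmogorov's inequality, we obtain

$$P\{Tn<\tau<\infty\}\le\sum_{i\ge0}P\Big\{\max_{k\le2^{i+1}Tn}|S_k-ES_k|\ge w_02^iT\Big\}\le\sum_{i\ge0}\frac{2^{i+1}TC}{(w_02^iT)^2}=\frac{4C}{w_0^2T}.\tag{9}$$

An early passage can be detected on a finite grid. Fix $\eta>0$ and a positive integer $J$, and let $k_j=\lfloor jn/J\rfloor$ for $1\le j\le JT$. When $\tau\le Tn$, let $\tau'$ be the first $k_j$ with $k_j\ge\tau$. By (6), there is a constant $B$, depending on $T$ but not on $r$ or $J$, with $|E\xi_{p+k}|\le B/n$ for $1\le k\le Tn$. On the event $\{\tau=k\}$, the difference $S_{\tau'}-S_\tau$ is a sum of fewer than $n/J$ of these steps, all independent of that event. Its conditional second moment is therefore at most $C/J+B^2/J^2$. Since $S_{\tau'}\le y+\eta$ unless this difference exceeds $\eta$, Chebyshev's inequality gives

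$$P\{\tau\le Tn\}\le P\{\min_jS_{k_j}\le y+\eta\}+(C/J+B^2/J^2)/\eta^2.\tag{10}$$

By (7), the upper limit of the first term on the right is at most $P\{M\le y+\eta\}$. Adding (9) and (10), and letting in turn $r\to\infty$, $J\to\infty$, $T\to\infty$ and $\eta\downarrow0$, we obtain (8). This proves the lemma.

By the lemma and independence, $M_r^+-M_r^-\xrightarrow{\mathscr D}M^+-M^-$. Hence (4) gives

$$P\{M^+<M^-\}\le\liminf P\{\Delta_r\le a\}\le\limsup P\{\Delta_r\le a\}\le P\{M^+\le M^-\}.\tag{11}$$

To identify the outer terms, fix a path of $W$ with the properties stated before the theorem. For every $a$, the function $Z(t)-at$ takes negative values near zero, so its minimum is not attained at zero. If $M^+\le M^-$, its minimum over the real line is therefore attained at some $s>0$. The line of slope $a$ through $(s,Z(s))$ lies below $Z$. It therefore lies below $G$ and meets $G$ at $s$, and convexity gives $G'(0+)\le a$. The same argument applies on the left, so that

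$$M^+\le M^-\ \Rightarrow\ G'(0+)\le a,\qquad\qquad M^+\ge M^-\ \Rightarrow\ G'(0-)\ge a.\tag{12}$$

For each $a$ one of the two premises holds. So no $a$ lies strictly between $G'(0-)$ and $G'(0+)$, and $G'(0)$ exists. Moreover, (12) shows that the left side of (11) is at least $P\{G'(0)<a\}$ and that the right side is at most $P\{G'(0)\le a\}$. These are equal at every continuity point $a$ of the distribution of $G'(0)$, which proves (3). ∎

**3. Comments.** The one-line estimate (9), a standard bound of Hájek-Rényi type, is all that remains of the localization arguments of earlier proofs. The limiting path needs no localization, because its minimum over a grid is never smaller than $M$. For the same reason, (10) does the work of tightness without any control of the modulus of continuity. The inequalities (11) make it unnecessary to prove that the limiting distributions are continuous or that the minimizer of $Z(t)-at$ is unique. The use of the behavior of $W$ near zero to exclude a corner of $G$ has a precedent in Anevski and Hössjer (2006, Proposition 2 and Note 1).

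Wright remarks that his theorem also holds for any nondecreasing estimator which agrees with $\hat\theta_r$ at the observation points, and our proof gives this as well. The observation points nearest to $x_0$ on either side are $x_0+o(h)$. Starting the two walks at either of them, with the same $\xi_l$, changes the counts in (5) by $o(n)$ and leaves (6) and the rest of the argument intact. So the values of $\hat\theta_r$ at both points have the limit in (3), and so does any estimator lying between them.

Finally, condition (iii) was used only through the local counts (5) and their analogues to the left of $x_0$. The theorem therefore remains true with (iii) replaced by these relations, for a positive constant in place of $F'(x_0)$.
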